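# Exact Few-Shot Accuracy of Meta-learning with Inverted Inner-level Regularization in a Weak-Attribute Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Reversing the sign of an inner-level regularizer during meta-training has been observed to improve few-shot classification. The existing explanation compares upper bounds on a convex loss, and the gain it predicts vanishes as the data grow. We prove that the sign changes the true classification accuracy even with infinitely many tasks. We study $N$-way $K$-shot episodes whose classes differ in many weak, independent binary attributes. The meta-model is an arbitrary centered, unit-norm feature map, and the inner loop takes $T$ gradient steps on a zero-initialized linear head. As the attributes become weak, we determine the global minimizers of the meta-objective and their exact accuracy, for every smooth symmetric inner regularizer that does not reverse the label gradient. The learned features soft-threshold the attribute strengths, and regularization acts through a single scalar budget. Unregularized meta-learning can therefore be at chance while the Bayes classifier is perfect. For $T\ge2$ and a moderate step size, inverted L2 or entropy regularization enlarges the budget, and ordinary inner regularization reduces it. Finally, in the regime where the Bayes accuracy is nontrivial, a suitably scaled inverted L2 term attains that accuracy.

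## 1. Introduction

Optimization-based meta-learning [5] trains a meta-model through the adaptation procedure that will later be used on new tasks. Wang *et al.* [13] proposed to break this match. Their Minimax-Meta Regularization adds an inverted regularizer at the inner level and an ordinary one at the outer level, and removes both at test time. They argued that this forces the meta-model to acquire knowledge from which adapted models generalize better. In their experiments, inverted inner regularization helps, ordinary inner regularization hurts, and the combination with outer regularization is best.

Their theory treats one inner step, an L2 regularizer and strongly convex losses. It shows that inversion lowers a generalization bound that is inversely proportional to the sample size. They suggested that the conclusion should extend to other regularizers. Three questions remain. Does the true accuracy improve? What changes in the learned knowledge? Is adaptation-generalization a separate problem, or would more training tasks solve it?

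An analysis of the test *loss* cannot find an effect that survives infinitely many tasks, because unregularized meta-training then minimizes that loss by definition. We analyze test *accuracy* instead. Our setting has three main restrictions: classes differ in many weak independent attributes, features are centered and normalized, and only a zero-initialized head adapts. The feature map is otherwise unrestricted, so the conclusions do not come from limited depth or width.

Within this setting we answer all three questions.

- **What is learned.** The optimal features weight an attribute of strength $\rho_j$ in proportion to $(\rho_j-\nu)_+$. The threshold $\nu$ is set by the budget $\Lambda=(1+\gamma^{out})M$. Here $M$ is the margin that the inner loop reaches on its support set, and $\gamma^{out}$ is the outer entropy coefficient. We obtain the exact limiting accuracy, provided the inner regularizer does not reverse the label gradient (Theorem 1).
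- **Why the sign matters.** For step sizes $\alpha\le K$, the unregularized margin grows at most logarithmically in $T$. With inverted L2 regularization it grows exponentially. For linearly decaying strengths at the critical dimension, this yields the strict comparisons observed in [13]. The gap can range from almost chance to almost perfect accuracy (Corollary 2).
- **How much can be gained.** With $d$ attributes whose strengths decay linearly from $\varepsilon$, any fixed admissible coefficients need $d\gtrsim\varepsilon^{-3}$ to beat chance (Corollary 1). An inverted L2 coefficient of order $\varepsilon^{-1/(T-1)}$ attains the Bayes accuracy already at $d\asymp\varepsilon^{-2}$ (Theorem 2).

## 2. Related Work

**Theory of meta-learning.** The bound in [13] builds on the stability analysis of Fallah *et al.* [4]. Bernacchia [1] and Huang *et al.* [7] study different training and test step sizes in linear regression with finitely many tasks. Raghu *et al.* [11] introduced head-only adaptation (ANIL) and found that it performs comparably to MAML. Collins *et al.* [3] and Yüksel *et al.* [14] prove that such methods recover a shared linear representation in regression. We show that, in classification with normalized features, even the global optimum can discard almost all informative attributes.

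**Normalized representations.** Kao *et al.* [8] interpret the update of MAML with a zeroed head as a contrastive update. HaoChen *et al.* [6] analyze a quadratic contrastive loss through the spectrum of the positive-pair operator. The closest precedent for our thresholding rule is due to Ziyin *et al.* [15]. They derive a shifted and truncated spectrum for linear encoders, using a quartic expansion of self-supervised losses and an average norm constraint. Betser *et al.* [2] bound the alignment of arbitrary encoders by a maximal correlation, an idea we also use. The importance of logit scale is known in few-shot learning [10], as is the effect of temperature on feature suppression [12].

Our contribution is a global analysis of the multi-step bi-level objective over all normalized feature maps. It gives the exact accuracy and its dependence on the inner regularizer.

## 3. Preliminary

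**Classes and episodes.** An input is a vector of attributes $x\in\{\pm1\}^d$. A class is a uniformly random prototype $\mu\in\{\pm1\}^d$. Given $\mu$, the attributes of an example are independent, with
$$\mathbb E[x_j\mid\mu]=\sqrt{\rho_j}\,\mu_j .$$
Each example is thus marginally uniform, and attribute $j$ has correlation $\rho_j\ge0$ between two classmates. We call $\rho_j$ its *strength* and write $\varepsilon=\max_j\rho_j$.

An episode draws $N\ge2$ independent classes. Its support set $S=\{(x_i,y_i)\}_{i=1}^n$ contains $K\ge1$ examples of each class, so $n=NK$. The query $(x,y)$ is a fresh example from a uniformly chosen class of the episode. Test episodes use fresh classes.

**Meta-models.** Let $\Phi$ be the set of all maps $\phi$ from $\{\pm1\}^d$ to a Euclidean space of any dimension such that
$$\|\phi(x)\|=1\ \text{ for all }x,\qquad \mathbb E\phi(x)=0 .$$
Write $k_\phi(x,x')=\langle\phi(x),\phi(x')\rangle$. Since $\phi$ is arbitrary, nothing changes if the learner observes an injective nonlinear encoding of the attributes.

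**Notation.** For logits $z\in\mathbb R^N$, let $\mathrm{CE}(z,y)$ be the softmax cross-entropy and let $H(z)$ be the entropy of $\mathrm{softmax}(z)$. Put $\bar e_b=e_b-\mathbf 1/N$. For independent standard normal variables $Z_b$, define
$$\mathcal A_N(s)=\Pr\Big(s+Z_1>\max_{2\le b\le N}Z_b\Big).$$
This function is continuous and strictly increasing on $[0,\infty]$, from $1/N$ to $1$.

## 4. Method

### 4.1. Minimax-Meta Regularization with an Adapted Head

The inner loss is $\psi(z,y)=\mathrm{CE}(z,y)+R(z)$. The regularizer $R$ is smooth, and it is invariant under permuting the logits and under adding a constant to all of them. The entropy regularizer of [13] is $R=-\gamma^{in}H$.

We also add $\frac\delta2\|W\|_F^2$ to the inner objective and write $\lambda=1-\alpha\delta$, where $\alpha>0$ is the step size. Starting from $W^0=0$, the inner loop is
$$W^{t+1}=\lambda W^t-\frac\alpha n\sum_{i=1}^n\nabla\psi\big(W^t\phi(x_i),y_i\big)\,\phi(x_i)^\top,\qquad t<T. \tag{1}$$
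Positive $\delta$ and $\gamma^{in}$ are *ordinary*, and negative values are *inverted*.

Let $W$ denote the final head. Meta-training minimizes
$$\tilde F(\phi)=\mathbb E\big[\mathrm{CE}(z,y)-\gamma^{out}H(z)\big],\qquad z=W\phi(x),\quad \gamma^{out}\ge0. \tag{2}$$
At test time, (1) is run with $\delta=0$ and $R=0$, and the largest logit is predicted. We write $\mathrm{acc}(\phi)$ for the resulting accuracy. Ties may be broken arbitrarily.

### 4.2. The Budget

Let $G$ be the Gram matrix of the support features. Then $W^t=\sum_i\theta_i^t\phi(x_i)^\top$, where
$$\theta_i^0=0,\qquad \theta_i^{t+1}=\lambda\theta_i^t-\frac\alpha n\nabla\psi\Big(\sum_lG_{il}\theta_l^t,\;y_i\Big). \tag{3}$$
The final coefficients $\theta_i(G)$ are smooth functions of $G$, and their coordinates sum to zero.

At $G=I$, symmetry gives $\theta_i^t=M_t\bar e_{y_i}$ for a scalar $M_t$. This scalar is the logit margin on a support example. We define
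$$M=M_T,\qquad \Lambda=(1+\gamma^{out})M .$$
For the entropy regularizer, $M_0=0$ and
$$M_{t+1}=\lambda M_t+\frac\alpha K\cdot\frac{1-\gamma^{in}M_tP(M_t)}{e^{M_t}+N-1},\qquad P(s)=\frac{e^s}{e^s+N-1}. \tag{4}$$

**Intuition.** This paragraph is heuristic. The inner loop fits each support example mainly through that example's own noise. Its gradient therefore fades while predictions on queries are still hesitant. The outer loss responds by moving the unit feature norm onto the strongest attributes. This raises confidence, but it leaves fewer attributes over which to average the noise. Inverted regularization supplies confidence during training, so the features can stay broad. Removing it at test time costs nothing to leading order, since the decision does not depend on the scale of the logits.

## 5. Theoretical Analysis

All limits are taken along a sequence of problems with $\varepsilon\to0$. Except in Theorem 2, the quantities $N,K,T,\alpha,\delta,R,\gamma^{out}$ are fixed. Proofs are in the Appendix.

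**Assumption 1** (many weak attributes). *For every fixed $\eta\in(0,1)$,*
$$\varepsilon\cdot\#\{j:\rho_j\ge(1-\eta)\varepsilon\}\to\infty .$$

**Assumption 2** (no gradient reversal). *We have $\lambda>0$. For every Gram matrix $G$ with unit diagonal, each gradient evaluated in (3) satisfies $\partial\psi/\partial z_b\ge0$ for all $b\ne y_i$.*

Assumption 2 holds for pure L2 regularization with any $\delta<1/\alpha$. With entropy regularization it holds whenever $\lambda>0$ and
$$4\alpha|\gamma^{in}|\sum_{t=0}^{T-2}\lambda^t\le1 ,$$
as shown in Appendix A.3.

By symmetry $\nabla R(0)=0$, so the first step of (3) gives $\theta_i^1=\frac\alpha n\bar e_{y_i}$. Assumption 2 therefore implies
$$\theta_{i,b}(G)\le0\ \ (b\neq y_i),\qquad \theta_{i,y_i}(G)\ge\tfrac\alpha n\lambda^{T-1}\big(1-\tfrac1N\big),\qquad M\ge\tfrac\alpha n\lambda^{T-1}. \tag{5}$$

### 5.1. Learned Features and Test Accuracy

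Define the threshold $\nu$, the weights $a_j$, a feature map $\phi^*\in\Phi$ and its effective dimension by
$$\sum_j(\rho_j-\nu)_+=\Lambda,\qquad a_j=\frac{(\rho_j-\nu)_+}{\Lambda},\qquad \phi^*(x)=(\sqrt{a_j}\,x_j)_{j\le d},\qquad d_{\rm eff}=\frac1{\sum_ja_j^2}.$$

**Theorem 1** (exact accuracy). *Let Assumptions 1 and 2 hold. Let $\phi\in\Phi$ satisfy $\tilde F(\phi)\le\tilde F(\phi^*)+o(\varepsilon^2)$, as every global minimizer does. Then:*

1. *For independent uniform $x,x'$, we have $\mathbb E\,(k_\phi-k_{\phi^*})^2(x,x')=o(\varepsilon^2+1/d_{\rm eff})$.*
2. *For every fixed $\eta\in(0,1)$, a fraction $1-o(1)$ of the variance of $\phi$ is carried by linear terms in the attributes with $\rho_j\ge(1-\eta)\varepsilon$.*
3. *The test accuracy satisfies*
$$\mathrm{acc}(\phi)=\mathcal A_N\big(\varepsilon\sqrt{K\,d_{\rm eff}}\big)+o(1).$$

The theorem applies to any architecture inside $\Phi$ that can represent $\phi^*$. It also covers finitely many tasks. For example, let a finite family $\Phi_0\subset\Phi$ contain $\phi^*$. The loss is bounded, so by Hoeffding's inequality the empirical minimizer over $m$ independent episodes meets the hypothesis with probability tending to one when $m\varepsilon^4/\log(2|\Phi_0|)\to\infty$.

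For comparison, if $\sum_j\rho_j^2\to V\in(0,\infty]$, the Bayes accuracy tends to $\mathcal A_N(\sqrt{KV})$ (Lemma 5). The difference is easiest to see for the *linear spectrum* $\rho_j=\varepsilon(1-\frac{j-1}d)$.

**Corollary 1.** *For the linear spectrum with $\varepsilon d\to\infty$, and under Assumption 2, every minimizer of (2) satisfies*
$$\mathrm{acc}(\phi)=\mathcal A_N\Big(\big(\tfrac98K^2\Lambda\,d\,\varepsilon^3\big)^{1/4}\Big)+o(1). \tag{6}$$
*In particular, if $\varepsilon^{-2}\ll d\ll\varepsilon^{-3}$, its accuracy tends to $1/N$ while the Bayes accuracy tends to $1$.*

This failure occurs at the population optimum over all of $\Phi$. More tasks, a larger network or better outer optimization cannot remove it.

### 5.2. The Sign of the Regularizer

**Proposition 1.** *Consider L2 and entropy regularization with $T\ge2$ and $\alpha\le K$, under Assumption 2. Let $M^0$ be the margin for $\delta=\gamma^{in}=0$.*

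1. *If $\delta,\gamma^{in}\le0$, not both zero, then $M>M^0$.*
2. *If $\delta,\gamma^{in}\ge0$, not both zero, then $M<M^0$.*
3. *$M^0\le\log(1+2\alpha T/K)$.*

In contrast to item 3, the bound (5) makes $M$ exponential in $T$ whenever $\delta<0$.

**Corollary 2** (effect of the sign). *Take the linear spectrum with $d\varepsilon^3\to d_0\in(0,\infty)$, under the conditions of Proposition 1. Let "outer" mean a fixed $\gamma^{out}>0$, and let "Minimax" combine it with the inverted inner regularizer.*

1. *The limiting accuracies of the minimizers satisfy*
$$\text{ordinary inner}<\text{none}<\text{inverted inner}<\text{Minimax},\qquad \text{none}<\text{outer}<\text{Minimax}.$$
2. *Fix any $\delta_0<0$, $\bar\gamma\ge0$ and $\eta>0$. There are $T$ and $d_0$ for which the inverted L2 coefficient $\delta_0$ alone gives limiting accuracy at least $1-\eta$, while every admissible choice with $\delta,\gamma^{in}\ge0$ and $\gamma^{out}\le\bar\gamma$ gives at most $1/N+\eta$.*

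All the inequalities in item 1 agree with the mean accuracies in Table 2 of [13]. Those experiments adapt the whole network and also use an outer L2 term, so the agreement is qualitative.

### 5.3. Bayes Optimality

We now let the inverted coefficient grow and consider the regime in which the Bayes accuracy is nontrivial.

**Theorem 2** (inversion attains the Bayes accuracy). *Fix $N,K,\alpha$ and $T\ge2$, and let $R=0$ and $\gamma^{out}=0$. Suppose that $\varepsilon\to0$ and $\sum_j\rho_j^2\to V\in(0,\infty)$. Suppose also that $\delta<0$ satisfies*
$$\sum_j\rho_j\;\le\;\frac\alpha n(1-\alpha\delta)^{T-1}\;=\;O(1/\varepsilon).$$
*Then every $\phi\in\Phi$ with $\tilde F(\phi)\le\inf_\Phi\tilde F+o(1)$ has $\mathrm{acc}(\phi)\to\mathcal A_N(\sqrt{KV})$. This is the limiting accuracy of the Bayes classifier.*

For the linear spectrum with $d\varepsilon^2\to3V$, a coefficient $|\delta|\asymp\varepsilon^{-1/(T-1)}$ with a suitable constant meets the condition. On these problems, unregularized meta-training is at chance by Corollary 1. Both methods use the same feature class and the same test-time inner loop.

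## 6. Conclusion

In the weak-attribute model, adaptation-generalization is a problem in its own right. A saturating inner loop makes the outer loop discard informative attributes, even with unlimited tasks. Inverted regularization retains more of them, and at the right strength it is Bayes optimal.

The results concern minimizers rather than training dynamics. They assume a normalized representation, a fixed logit scale and head-only adaptation, and they do not cover an outer L2 penalty. We do not claim that inversion is the only remedy: Theorem 1 shows that fixed coefficients with the same budget have the same limiting accuracy. We have run no experiments.

## References

[1] A. Bernacchia. Meta-learning with negative learning rates. *ICLR*, 2021.

[2] R. Betser, E. Gofer, M. Y. Levi, and G. Gilboa. InfoNCE induces Gaussian distribution. *ICLR*, 2026. arXiv:2602.24012.

[3] L. Collins, A. Mokhtari, S. Oh, and S. Shakkottai. MAML and ANIL provably learn representations. *ICML*, 2022.

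[4] A. Fallah, A. Mokhtari, and A. Ozdaglar. Generalization of model-agnostic meta-learning algorithms: Recurring and unseen tasks. *NeurIPS*, 2021.

[5] C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

[6] J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

[7] Y. Huang, Y. Liang, and L. Huang. Provable generalization of overparameterized meta-learning trained with SGD. *NeurIPS*, 2022.

[8] C.-H. Kao, W.-C. Chiu, and P.-Y. Chen. MAML is a noisy contrastive learner in classification. *ICLR*, 2022.

[9] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[10] B. N. Oreshkin, P. Rodriguez, and A. Lacoste. TADAM: Task dependent adaptive metric for improved few-shot learning. *NeurIPS*, 2018.

[11] A. Raghu, M. Raghu, S. Bengio, and O. Vinyals. Rapid learning or feature reuse? Towards understanding the effectiveness of MAML. *ICLR*, 2020.

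[12] J. Robinson, L. Sun, K. Yu, K. Batmanghelich, S. Jegelka, and S. Sra. Can contrastive learning avoid shortcut solutions? *NeurIPS*, 2021.

[13] L. Wang, S. Zhou, S. Zhang, X. Chu, H. Chang, and W. Zhu. Improving generalization of meta-learning with inverted regularization at inner-level. *CVPR*, 2023.

[14] O. K. Yüksel, E. Boursier, and N. Flammarion. First-order ANIL provably learns representations despite overparametrization. arXiv:2303.01335.

[15] L. Ziyin, E. S. Lubana, M. Ueda, and H. Tanaka. What shapes the loss landscape of self-supervised learning? *ICLR*, 2023.

---

# Supplementary Material

## A. Theoretical Analysis

Constants $C,c>0$ depend only on the fixed parameters and may change between lines. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable or vector, and we take $\varepsilon$ small. By symmetry we may condition on the query label $y$.

We use the Walsh expansion $f(x)=\sum_{U\subseteq[d]}\hat f(U)x^U$, where $x^U=\prod_{j\in U}x_j$ [9]. Products such as $\rho^U$ are defined in the same way. For classmates $x,x'$, the expectation $\mathbb E[x^Ux'^{U'}]$ equals $\rho^U$ if $U=U'$ and is zero otherwise.

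### A.1. Lemmas

**Lemma 1** (weak dependence). *Let $x$ have at most $K$ observed classmates $(x_l)$, and put $\pi_j=\mathbb E[x_j\mid(x_l)]$. The $\pi_j$ are independent and centered, with*
$$|\pi_j|\le K\rho_j,\qquad \Big|\pi_j-\rho_j\sum_lx_{lj}\Big|\le C\rho_j^2 .$$
*For every vector-valued $f$,*
$$\mathbb E[f(x)\mid(x_l)]=\sum_U\hat f(U)\pi^U,\qquad \big\|\mathbb E[f(x)\mid(x_l)]-\mathbb Ef\big\|_2\le K\varepsilon\|f\|_2 .$$

*Proof.* The model is a product over $j$, and Bayes' rule gives
$$\pi_j=\sqrt{\rho_j}\,\tanh\Big(\operatorname{artanh}(\sqrt{\rho_j})\sum_lx_{lj}\Big).$$
The two bounds on $\pi_j$ follow from $\tanh(st)\le s\tanh t$ for $s\ge1$, $t\ge0$, and from Taylor's theorem. The products $\pi^U$ are orthogonal, and $|\pi^U|\le K\varepsilon$ for $U\neq\emptyset$. Parseval's identity finishes the proof. □

The following notation is used for Lemmas 2–4 and Theorem 1, under Assumptions 1 and 2.

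**The target.** Assumption 1 gives $\sum_j(\rho_j-(1-2\eta)\varepsilon)_+\to\infty$ for each small $\eta>0$. Hence $\nu/\varepsilon\to1$ and $\|a\|^2\le\max_ja_j=o(\varepsilon)$. Put
$$\omega=\varepsilon+\|a\|,\qquad\text{so that}\qquad \omega^2=o(\varepsilon).$$
A star denotes a quantity computed from $\phi^*$. For any two distinct examples of an episode, $k^*=\sum_ja_jx_jx_j'$ is a sum of independent terms bounded by $a_j$, and its mean lies in $[0,\varepsilon]$. Hoeffding's inequality gives $\|k^*\|_p\le C_p\,\omega$.

**Statistics of a feature map.** Write $k=k_\phi$, $\Psi=\phi\phi^\top$ and $\Sigma=\mathbb E\Psi$. For nonempty $U,U'$ let $A_{UU'}=\langle\hat\phi(U),\hat\phi(U')\rangle$. The matrix $A$ is positive semidefinite, has trace one, and has the same nonzero eigenvalues as $\Sigma$. Let $\sigma$ be the largest of them.

For independent examples, $\mathbb Ek^2=\|A\|_F^2\le\sigma$. For classmates, define
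$$r=\mathbb Ek=\sum_U\rho^UA_{UU}\in[0,\varepsilon],\qquad u^2=\mathbb Ek^2\le1 .$$
Finally, let
$$\tau=\sum_{|U|\ge2}A_{UU},\qquad D=\sum_U(\nu-\rho^U)_+A_{UU}.$$
Then $D\ge(\nu-\varepsilon^2)\tau\ge\varepsilon\tau/2$ and $r\ge\nu-D$. For the target, $D^*=0$, $r^*/\varepsilon\to1$ and $u^*=O(\omega)$.

We have $u^2=\sum_U\rho^U\|\hat\Psi(U)\|_F^2$. Split $\phi$ into its odd and even parts $\phi_o,\phi_e$. The odd part of $\Psi$ is $\phi_o\phi_e^\top+\phi_e\phi_o^\top$. Its second moment is at most $4\tau$, because $\|\phi_o\|\le1$ and $\mathbb E\|\phi_e\|^2\le\tau$. Separating degrees $0$, $1$ and at least $2$ gives
$$\|A\|_F^2\le u^2\le\|A\|_F^2+4\varepsilon\tau+\varepsilon^2\le\|A\|_F^2+8D+\varepsilon^2. \tag{7}$$

**Logits.** Put $k_i=k(x_i,x)$, $\zeta=\|G-I\|_F$ and $\Delta_i=\theta_i(G)-M\bar e_{y_i}$. The Gram matrices with unit diagonal form a compact convex set, on which $\theta_i$ is smooth. Hence $W$ is bounded, and
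$$\|\Delta_i\|\le C\zeta,\qquad \|\zeta\|_2\le Cu,\qquad \|\zeta\|_4\le C\sqrt u .$$
Besides the training logits $z=\sum_i\theta_i(G)k_i$, we use
$$z^\circ=M\sum_i\bar e_{y_i}k_i,\qquad \bar z=M\sum_i\bar e_{y_i}k_i^* .$$
The moment bounds on $k^*$ give $\|\bar z\|_p\le C_p\omega$ and $\|z^*-\bar z\|_p\le C_p\omega^2$.

**The outer loss.** All these logits are bounded and have coordinate sum zero. The loss in (2) equals $(1-\gamma^{out})\log N-z_y+\Gamma(z)$, where
$$\Gamma(z)=\log\Big(\frac1N\sum_be^{z_b}\Big)+\gamma^{out}\big(\log N-H(z)\big).$$
Let $h=(1+\gamma^{out})/N$. On bounded zero-sum vectors,
$$\Gamma(z)\ge c_0\|z\|^2,\qquad \Gamma(z)=\tfrac h2\|z\|^2+O(\|z\|^3). \tag{8}$$
The first bound holds because the log-sum-exp term is strongly convex there and the entropy term is nonnegative.

For any two such vectors $z,z'$, it follows that
$$\Gamma(z)\ge h\langle z',z\rangle-\tfrac h2\|z'\|^2+c\|z-z'\|^2-C\|z'\|^3. \tag{9}$$
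To see this, put $L=\max(1,2h/c_0)$ and $c=\min(h/2,c_0/8)$. If $\|z\|\le L\|z'\|$, use the expansion in (8). Otherwise the right side of (9) is at most $(h/L+4c)\|z\|^2\le c_0\|z\|^2$. The remainder in (9) involves only $z'$, so we will need no higher moments of the unknown kernel.

**Lemma 2** (no dominant direction). *If $\tilde F(\phi)\le\tilde F(\phi^*)+O(\varepsilon)$, then $\sigma\to0$ and $u\to0$.*

*Proof.* Since $W$ is bounded and $\mathbb E\phi=0$, Lemma 1 gives $|\mathbb Ez_y|\le C\varepsilon$ for every feature map. Also $\mathbb E\Gamma(z^*)\le C\omega^2$. By (8), $\mathbb E\|z\|^2=O(\varepsilon)$.

Now $\|z\|^2=\langle W^\top W,\Psi(x)\rangle$. Applying Lemma 1 to $\Psi$ gives $\mathbb E\operatorname{tr}(W\Sigma W^\top)=O(\varepsilon)$. For a unit top eigenvector $v$ of $\Sigma$, therefore,
$$\sigma\,\mathbb E\|Wv\|^2=O(\varepsilon). \tag{10}$$

Let $\xi_i=\langle v,\phi(x_i)\rangle$. It has mean zero, variance $\sigma$ and absolute value at most one. Its positive and negative parts thus both have mean at least $\sigma/2$. Let $f_i$ be its positive part if $y_i=1$, and its negative part otherwise. Removing one factor at a time with Lemma 1 gives
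$$\mathbb E\prod_if_i\ge(\sigma/2)^n-nK\varepsilon .$$
When the product is positive, (5) makes every term of $(Wv)_1=\sum_i\theta_{i,1}\xi_i$ nonnegative. Hence $\|Wv\|\ge c\prod_if_i$ always. With (10),
$$\sqrt\sigma\,\big((\sigma/2)^n-nK\varepsilon\big)\le C\sqrt\varepsilon .$$
Thus $\sigma\to0$, and (7) gives $u^2\le\sigma+4\varepsilon+\varepsilon^2\to0$. □

**Lemma 3** (logits control the kernel). *If $\sigma\to0$, then*
$$\|A-A^*\|_F^2\le C\|z-\bar z\|_2^2+o(u^2+\omega^2).$$

*Proof.* Condition on $y=1$, and let $x'$ be a support example of class 2. Put $\xi=(k-k^*)(x',x)$, so that $\|\xi\|_2=\|A-A^*\|_F$.

Given the query and all examples outside class 2, $\xi$ has mean zero. Given the query and the prototype of class 2, the variables $k_i-k_i^*$ of that class are i.i.d. Their pairwise products therefore have nonnegative mean. Hence
$$\mathbb E[(z^\circ-\bar z)_2\,\xi]\ge M(1-1/N)\|\xi\|_2^2. \tag{11}$$
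By Cauchy–Schwarz,
$$\big|\mathbb E[(z-z^\circ)_2\,\xi]\big|\le Cu\|\zeta\xi\|_2\le Cu\big(\|\zeta\,k(x',x)\|_2+\sqrt u\,\omega\big). \tag{12}$$

We claim that $\mathbb E[G_{il}^2\,k(x',x)^2]\le(\sigma+K\varepsilon)u^2$ for $i\ne l$. Let $q(\cdot)=\phi(\cdot)^\top\Sigma\phi(\cdot)$. Then $q\le\sigma$ and $\mathbb Eq=\|A\|_F^2\le u^2$. There are three cases.

- If neither $i$ nor $l$ is in class 1, integrate over $x$ first. The result is at most $\sigma u^2$.
- If neither is in class 2, integrate over $x'$ first, with the same result.
- Otherwise, say $y_i=2$ and $y_l=1$, and condition on $(x_i,x')$. The functions $k(x_i,\cdot)^2$ and $k(x',\cdot)^2$ take values in $[0,1]$ and have means $q(x_i)$ and $q(x')$. By Lemma 1, the conditional expectation is at most $q(x_i)q(x')+K\varepsilon\sqrt{q(x_i)q(x')}$. The mean of this is at most $(\sigma+K\varepsilon)u^2$.

By the claim, and since $u\to0$ by (7), the right side of (12) is $o(u^2+\omega^2)$. With (11),
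$$c\|\xi\|_2^2\le\|z-\bar z\|_2\|\xi\|_2+o(u^2+\omega^2).$$
Young's inequality completes the proof. □

**Lemma 4** (two expansions). *Let $\kappa=MK(1-1/N)$. For every $\phi\in\Phi$,*
$$\mathbb Ez_y=\kappa r+O(\varepsilon u), \tag{13}$$
$$h\,\mathbb E\langle\bar z,z^\circ\rangle=\kappa\Lambda\Big(\langle A^*,A\rangle+\frac KNrr^*\Big)+O(\varepsilon\omega u)+o(\varepsilon^2). \tag{14}$$
*Moreover, there is a constant $\beta$, independent of $\phi$, such that if $u=O(\omega)$ and $r/\varepsilon\to1$, then*
$$\mathbb Ez_y=\kappa r+\beta\varepsilon^2+o(\omega^2). \tag{15}$$

*Proof of (13).* We have $\mathbb Ez^\circ_y=\kappa r$. Put $g=\mathbb E[\phi(x)\mid S,y]$. Then
$$\mathbb E(z-z^\circ)_y=\sum_i\mathbb E\big[\Delta_{i,y}\langle\phi(x_i),g\rangle\big]. \tag{16}$$
Lemma 1 gives $\|g\|_2\le K\varepsilon$, so (16) is $O(\varepsilon u)$.

*Proof of (15).* We first show that
$$\Big\|g-\varepsilon\sum_{l:y_l=y}\phi(x_l)\Big\|_2=o(\varepsilon).$$
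The sum $\varepsilon-r=\sum_U(\varepsilon-\rho^U)A_{UU}$ has nonnegative terms and is $o(\varepsilon)$. In particular $\tau\to0$. By Lemma 1 and orthogonality, the linear part of $\phi$ contributes a squared norm of at most
$$C\sum_jA_{\{j\}\{j\}}\big((\varepsilon-\rho_j)^2+\varepsilon^4\big)\le C\big(\varepsilon(\varepsilon-r)+\varepsilon^4\big)=o(\varepsilon^2).$$
The remaining part contributes a norm of at most $K^2\varepsilon^2+K\varepsilon\sqrt\tau=o(\varepsilon)$.

Substitute this approximation into (16). The terms $\varepsilon\,\mathbb E[\Delta_{i,y}G_{il}]$ with $i\ne l$ are $O(\varepsilon u^2)$. So (16) equals
$$\varepsilon\sum_{l:y_l=y}\mathbb E\Delta_{l,y}+o(\omega^2).$$
The off-diagonal entries of $\mathbb EG$ equal $r$ within a class and zero across classes. A first-order Taylor expansion of $\theta$ at $I$ shows that the last sum is $\beta r+O(u^2)$. The constant $\beta$ depends only on the derivative of $\theta$ at $I$. This proves (15).

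*Proof of (14).* Expand
$$\langle\bar z,z^\circ\rangle=M^2\sum_{i,l}\langle\bar e_{y_i},\bar e_{y_l}\rangle\,k_ik_l^* .$$
If $y_i\ne y_l$, one of the two classes differs from $y$. The corresponding factor has conditional mean zero, so the term has mean zero. All other terms have weight $1-1/N$, and they are of four kinds.

- *$i=l$, outside class $y$.* The mean is $\langle A^*,A\rangle$.
- *$i\ne l$, outside class $y$.* Apply Lemma 1 given $x$, and then Cauchy–Schwarz. The mean is $O(\varepsilon u\omega)$.
- *$i=l$, in class $y$.* Put $w_j=x_{ij}x_j$. These signs are independent with means $\rho_j$, and $x$ is uniform and independent of $w$. Thus $\mathbb E[k_i\mid w]=\sum_UA_{UU}w^U$ and $k_i^*=\sum_ja_jw_j$. Consequently
$$\mathbb E[k_ik_i^*]=rr^*+\sum_UA_{UU}\sum_{j\in U}a_j(1-\rho_j^2)\rho^{U\setminus\{j\}}=rr^*+\langle A^*,A\rangle+O(\varepsilon\max_ja_j).$$
Here we used $|U|\varepsilon^{|U|-1}\le2\varepsilon$ for $|U|\ge2$. The error is $o(\varepsilon^2)$.
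- *$i\ne l$, in class $y$.* With the same $w$, Bayes' rule gives
$$\mathbb E[k_l^*\mid x_i,x]=\sum_ja_j\rho_j\frac{1+w_j}{1+\rho_j}.$$
This has mean $r^*$ and standard deviation at most $\varepsilon\|a\|$. The mean of the term is therefore $rr^*+O(\varepsilon\omega u)$.

The main terms sum to $M^2(1-1/N)\big(NK\langle A^*,A\rangle+K^2rr^*\big)$. Multiplying by $h=\Lambda/(MN)$ gives (14). □

**Lemma 5** (Bayes classifier). *Let $\varepsilon\to0$ and $\sum_j\rho_j^2\to V\in(0,\infty]$. The Bayes accuracy tends to $\mathcal A_N(\sqrt{KV})$. If $V<\infty$, define*
$$Y_b=\sum_j\rho_jx_j\sum_{i:y_i=b}x_{ij}.$$
*Then the Bayes logits equal $Y+o(1)$ in $L^2$, up to a common shift. Given $y$, $Y$ converges in law to $\mathcal N(KVe_y,KVI)$.*

*Proof.* Given $y$, the vectors $\big(x_j\sum_{i:y_i=b}x_{ij}\big)_{b\le N}$ are independent over $j$ and bounded. They have
$$\text{mean }K\rho_je_y,\qquad\text{covariance }KI+O(\varepsilon). \tag{17}$$
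If $V=\infty$, Chebyshev's inequality shows that $\arg\max_bY_b$ is correct with probability tending to one. If $V<\infty$, the Lindeberg theorem gives the stated limit of $Y$.

Let $\pi_{bj}$ be the quantity in Lemma 1 for class $b$. Up to a common shift, the Bayes logit of class $b$ is
$$\sum_j\log(1+\pi_{bj}x_j)=Y_b+\sum_j\Big(\pi_{bj}-\rho_j\sum_{i:y_i=b}x_{ij}\Big)x_j-\frac12\sum_j\pi_{bj}^2+O\Big(\sum_j\rho_j^3\Big).$$
Both middle sums have variance $O(\sum_j\rho_j^4)=o(1)$. The first has mean $O(\sum_j\rho_j^3)=o(1)$, because $\mathbb E[x_j\mid S,y]=\pi_{yj}$. The mean of the second does not depend on $b$. The limit of $Y$ has no ties almost surely, so the accuracy converges as claimed. □

### A.2. Main Results

#### A.2.1 Proof of Theorem 1

By Lemma 2, $\sigma\to0$ and $u\to0$.

**Step 1: comparison with the target.** Apply (9) with $z'=\bar z$. By (8), we also have $\mathbb E\Gamma(z^*)\le\frac h2\|\bar z\|_2^2+C\omega^3$. Therefore
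$$\tilde F(\phi)-\tilde F(\phi^*)\ge-(\mathbb Ez_y-\mathbb Ez_y^*)+h\,\mathbb E\langle\bar z,z-\bar z\rangle+c\|z-\bar z\|_2^2-C\omega^3. \tag{18}$$
Hölder's inequality gives
$$|\mathbb E\langle\bar z,z-z^\circ\rangle|\le C\|\bar z\|_4\|\zeta\|_4\,u\le C\omega u^{3/2}.$$

For every nonempty $U$, we have $\Lambda A^*_{UU}-\rho^U=-\nu+(\nu-\rho^U)_+$. The matrix $A^*$ is diagonal, both matrices have trace one, and $D^*=0$. Hence
$$\Lambda\langle A^*,A-A^*\rangle-(r-r^*)=D .$$

Now use (14) for $\phi$, and also for $\phi^*$, where $z^\circ=\bar z$. The left side of (18) is at most $o(\varepsilon^2)$, so
$$\begin{aligned}\kappa D+c\|z-\bar z\|_2^2\le{}&(\mathbb Ez_y-\kappa r)-(\mathbb Ez_y^*-\kappa r^*)\\&+C\big(\varepsilon|r-r^*|+\omega u^{3/2}+\varepsilon\omega u\big)+o(\omega^2).\end{aligned} \tag{19}$$

**Step 2: a coarse bound.** Put $X=D+\|z-\bar z\|_2^2$. By (13) and (19),
$$X\le C(\omega u+\omega^2).$$
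By (7), Lemma 3 and $\|A^*\|_F\le\omega$,
$$u^2\le C(X+\omega^2)+o(u^2).$$
Together these give $u=O(\omega)$ and $X=O(\omega^2)=o(\varepsilon)$. Since $\nu-D\le r\le\varepsilon$, we obtain $r/\varepsilon\to1$.

**Step 3: the sharp bound.** The expansion (15) now applies to both $\phi$ and $\phi^*$. The two terms $\beta\varepsilon^2$ cancel in (19), and every remaining term on the right is $o(\omega^2)$. Thus
$$D+\|z-\bar z\|_2^2=o(\omega^2). \tag{20}$$
Lemma 3 gives $\|A-A^*\|_F^2=o(\omega^2)$, which is item 1.

Every nonempty $U$ other than the singletons in item 2 eventually satisfies $\nu-\rho^U\ge\eta\varepsilon/2$. The total weight of these sets is at most $2D/(\eta\varepsilon)=o(1)$. This is item 2.

**Step 4: removing the regularizer.** The test-time inner loop is also of the form (3). It has smooth coefficients and a margin $M^0>0$. Its logits $z^{\rm test}$ therefore satisfy
$$\mathbb E\Big\|\frac{z^{\rm test}}{M^0}-\frac zM\Big\|\le C\,\mathbb E\Big[\zeta\sum_i|k_i|\Big]\le Cu^2=o(\omega).$$
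By (20), up to a common shift and an error that vanishes in $L^1$, the vector $z^{\rm test}/(M^0\omega)$ has coordinates
$$\frac1\omega\sum_ja_jx_j\sum_{i:y_i=b}x_{ij},\qquad b=1,\dots,N.$$

Pass to a subsequence on which $\varepsilon/\omega\to p\in[0,1]$, so that $\|a\|/\omega\to1-p$. We have $r^*/\varepsilon\to1$ and $\max_ja_j=o(\omega)$. By (17) and the Lindeberg theorem, the vector converges in law to
$$\mathcal N\big(Kp\,e_y,\;K(1-p)^2I\big).$$
This limit has a unique largest coordinate almost surely, including when $p=1$. The accuracy thus tends to $\mathcal A_N(\sqrt K\,p/(1-p))$, which is also the limit of $\mathcal A_N(\varepsilon\sqrt K/\|a\|)$. Every subsequence has a further subsequence of this kind, so item 3 follows. □

#### A.2.2 Proof of Theorem 2

Constants in this proof do not depend on $\delta$. Let $B=\frac\alpha n\lambda^{T-1}$. Since $B\ge\sum_j\rho_j\ge\sum_j\rho_j^2/\varepsilon$, we have $B\asymp1/\varepsilon$ and $\lambda\to\infty$.

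The gradient of cross-entropy is bounded, so (3) gives $\theta_i(G)=B(\bar e_{y_i}+O(1/\lambda))$ uniformly in $G$. Put $s_b=\sum_{i:y_i=b}k_i$, and let $\Pi$ subtract the mean of the coordinates of a vector. For every feature map,
$$z=B\,\Pi s+O(B/\lambda)\sum_i|k_i|. \tag{21}$$

**Step 1: the Bayes loss is attainable.** Consider the kernel
$$k'(x,x')=\frac1B\sum_j\rho_jx_jx_j'+\Big(1-\frac1B\sum_j\rho_j\Big)k_0(x,x'),\qquad k_0(x,x')=\frac1{2^d-1}\sum_{U\ne\emptyset}x^Ux'^U .$$
It is a convex combination of the kernels $x^Ux'^U$ with $U\neq\emptyset$, so it comes from a map in $\Phi$.

The kernel $k_0$ equals $1$ if $x=x'$ and $-1/(2^d-1)$ otherwise. Two examples coincide with probability at most $(3/4)^d$. Also $d\ge\sum_j\rho_j^2/\varepsilon^2$, so $B=O(\sqrt d)$. Hence $B\,\mathbb E|k_0|\to0$ and $B\,\mathbb E|k'|=O(1)$.

By (21), the logits of this map equal $\Pi Y+o(1)$ in $L^1$. Cross-entropy is Lipschitz and shift invariant. By Lemma 5, its loss is therefore within $o(1)$ of the Bayes cross-entropy.

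**Step 2: the training logits of $\phi$.** It follows that $\tilde F(\phi)$ is also within $o(1)$ of the Bayes cross-entropy. In particular $\tilde F(\phi)\le\log N+o(1)$.

The excess cross-entropy is the expected KL divergence from the posterior to $\mathrm{softmax}(z)$. Pinsker's inequality and Lemma 5 give $\mathrm{softmax}(z)-\mathrm{softmax}(Y)\to0$ in probability. Since $Y$ is tight and the coordinates of $z$ sum to zero,
$$z-\Pi Y\to0\quad\text{in probability}. \tag{22}$$

**Step 3: individual kernel values are small.** Let $Q=\sum_i\mathbb E|k_i|$ and take $b\ne y$. We have $\mathrm{CE}(z,y)\ge(z_b-z_y)_+$, so (21) gives
$$\mathbb E(s_b-s_y)_+\le C/B+CQ/\lambda .$$
Moreover $\mathbb E(s_y-s_b)=Kr\le K\varepsilon\le C/B$. Thus $\mathbb E|s_b-s_y|\le C/B+CQ/\lambda$.

Given the query and the examples of class $y$, the sum $s_b$ has mean zero. Jensen's inequality gives $\mathbb E|s_y|\le\mathbb E|s_b-s_y|$, and hence $\mathbb E|s_b|\le2\,\mathbb E|s_b-s_y|$.

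Given the query and the prototypes, the $k_i$ of any one class $b'$ are i.i.d. with some mean $m$. By Jensen's inequality, both $K\,\mathbb E|m|$ and $\mathbb E|k_i+(K-1)m|$ are at most $\mathbb E|s_{b'}|$. Thus $\mathbb E|k_i|\le2\,\mathbb E|s_{b'}|$.

Summing over $i$ gives $Q\le C/B+CQ/\lambda$. Since $\lambda\to\infty$, we conclude that $Q=O(1/B)$.

**Step 4: the test logits.** Each off-diagonal entry of $G$ has the law of one of the $k_i$. So $\zeta\to0$ in probability, while $B\sum_i|k_i|$ is bounded in probability. The test-time inner loop does not depend on $\delta$. By (21) and (22),
$$\frac B{M^0}z^{\rm test}=B\,\Pi s+O(\zeta)\,B\sum_i|k_i|=\Pi Y+o_P(1).$$
Lemma 5 completes the proof. □

### A.3. Further Analysis

#### A.3.1 The Entropy Regularizer

Let $p=\mathrm{softmax}(z)$. For $b\ne y$,
$$\frac{\partial\psi}{\partial z_b}=p_b\big(1+\gamma^{in}(z_b-\langle p,z\rangle)\big).$$
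Substituting $z=M_t\bar e_y$ gives (4).

Call $\max_bz_b-\min_bz_b$ the range of $z$. If $|\gamma^{in}|$ times the range is at most one, the displayed derivative lies in $[0,2p_b]$. The gradient then has range at most $4$. By induction in (3), the support logits at step $t\le T-1$ have range at most $4\alpha\sum_{s<t}\lambda^s$, provided that $4\alpha|\gamma^{in}|\sum_{s=0}^{T-2}\lambda^s\le1$. This proves the sufficient condition for Assumption 2.

#### A.3.2 Proof of Proposition 1

Write (4) as $M_{t+1}=f(M_t)$, and let $f_0$ be the unregularized map. Since $f_0'\ge1-\alpha/(4K)>0$, the map $f_0$ is strictly increasing.

For all coefficients $M_1=\alpha/n$, and Assumption 2 gives $M_t>0$ for $t\ge1$. On $(0,\infty)$ we have $f>f_0$ in the inverted case and $f<f_0$ in the ordinary case. Items 1 and 2 follow by induction.

For item 3, we have $M^0_{t+1}\le M^0_t+\frac\alpha Ke^{-M^0_t}$. Since $e^s\le1+2s$ on $[0,1]$, this gives $e^{M^0_{t+1}}\le e^{M^0_t}+2\alpha/K$. Summing over $t$ proves the claim. □

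#### A.3.3 Proofs of the Corollaries

For the linear spectrum, $\varepsilon d\to\infty$ implies Assumption 1. Write $\nu=\varepsilon(1-J/d)$. The equation for $\nu$ becomes
$$\sum_{j\ge0}(J-j)_+=\Lambda d/\varepsilon ,$$
so $J\sim\sqrt{2\Lambda d/\varepsilon}=o(d)$. The weights are proportional to $(J-j)_+$. Hence
$$d_{\rm eff}\sim\frac{(J^2/2)^2}{J^3/3}=\frac{3J}4 .$$
Substituting into Theorem 1 gives (6). Since $\sum_j\rho_j^2\sim d\varepsilon^2/3$, Lemma 5 gives the statement about the Bayes accuracy. This proves Corollary 1.

When $d\varepsilon^3\to d_0\in(0,\infty)$, the limit in (6) is strictly increasing in $\Lambda=(1+\gamma^{out})M$. Item 1 of Corollary 2 follows from Proposition 1.

For item 2, the inverted budget is at least $\Lambda_+=\frac\alpha n(1-\alpha\delta_0)^{T-1}$ by (5). Each competing budget is at most $\Lambda_-=(1+\bar\gamma)\log(1+2\alpha T/K)$ by Proposition 1. Choose $d_0=(\Lambda_+\Lambda_-)^{-1/2}$. As $T\to\infty$, we have $d_0\Lambda_+\to\infty$ and $d_0\Lambda_-\to0$. By (6), a sufficiently large fixed $T$ has the required property. □
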